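\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\proofof}[1]{\bigskip\noindent\textbf{Proof of #1.}\ }
\newcommand{\step}[2]{\medskip\noindent\textbf{Step #1.} \emph{#2}\par\nopagebreak\smallskip}

\title{Tournament Auctions Without a Bye}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent In the tournament auction of \citet{AK} one finalist qualifies with a committed bid and the other has a bye. This note solves the auction in which both must qualify, from halves of $N\ge2$ and $M\ge2$ bidders. Values are private and independent, with smooth positive densities on intervals starting at zero and log-concave distribution functions. Without a bid cap there is exactly one equilibrium in monotone strategies that are identical within each half. Its expected revenue is below the top value of the weaker half.

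With ex-ante identical bidders the equilibrium is efficient if $N=M$. If $N>M$, the low types of the larger half bid zero, which is weakly dominated. As $N$ grows with $M$ fixed, only about $\ln\ln N$ of the $N$ bidders make a positive bid, and the revenue shortfall is asymptotically that of a second-price auction with $(M-1)\ln N$ bidders.

\medskip
\noindent\textsc{Keywords:} Tournament Auctions, Overbidding, Withdrawal, Uniqueness.

\noindent\textsc{JEL Classification:} C72, D44.
\end{abstract}

\section{Introduction}

In a tournament auction, $N$ bidders submit bids that cannot be revised, and the highest of them meets one further bidder in a second-price final. \citet{AK} show that the $N$ bidders overbid, and that for large $N$ this benefits the seller if the further bidder is strong enough. Because that bidder has a bye he bids his value, and this anchors the equilibrium.

What happens if nobody has a bye? Suppose that the bidders are split into two halves, each of which sends its highest bid to the final. Each half now overbids against prices that the other half has already inflated.

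I consider monotone strategies that are identical within each half. With log-concave distribution functions and no bid cap, the auction has exactly one such equilibrium. The two halves must reach the same highest bid. They are brought into line by \emph{withdrawal}: the low types of one half may have to bid zero.

It is the advantaged half that withdraws. With ex-ante identical bidders it is the larger half, even if it is larger by one bidder, so that an unequal draw has no equilibrium of this kind in undominated strategies. When one half is sufficiently strong it is the strong half, and the revenue gain of Anderlini and Kim disappears. Finally, if identical bidders are added to one half only, the revenue shortfall vanishes at the rate $1/\ln N$ rather than $1/N$. I find the exact constant.

The Appendix contains the proofs. Items numbered with an ``A'' appear there.

\section{Related Literature}

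The closest work is \citet{AK}, whose auction with commitment is the case $M=1$ of the one below. To my knowledge the case $N,M\ge2$ has not been analyzed. Given the bids of one half, the other half plays an auction with endogenous quantity in the sense of \citet{Hansen}. Two-level auctions also arise with intermediaries \citep{FMMP,ABGP}, who choose their own terms, and with bidding rings, where side payments can cause overbidding \citep{Asker}. Here the winner simply pays the price set in the final.

Describing equilibrium by a curve that matches types with equal bids is a standard device for asymmetric auctions, as is the common highest bid \citep{AL,Lebrun,MR}. One side can have an atom at zero in the all-pay auction of \citet{AL}. Zero bids by low types, combined with a floor on a rival's bids, also appear in the continuum of equilibria of the Vickrey auction described by \citet{BH}. In the present game the extent of withdrawal is uniquely determined.

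\section{Setup}

\subsection{General}

One object is offered to risk-neutral bidders with independent private values. Half $A$ has $N\ge2$ bidders with values drawn from $F$ on $[0,\bar v]$. Half $B$ has $M\ge2$ bidders with values drawn from $G$ on $[0,\bar w]$. Throughout, the densities $f$ and $g$ are continuously differentiable and strictly positive on these closed intervals. No order between $\bar v$ and $\bar w$ is assumed.

Everyone submits one sealed non-negative bid. The highest bidder in each half qualifies, with ties broken uniformly at random. The finalist with the higher bid wins and pays the other finalist's bid, with ties broken by a fair coin. Bids may be capped at some $\bar b>\max\{\bar v,\bar w\}$, and $\bar b=\infty$ means that there is no cap. Tie-breaking apart, every knockout draw with committed bids in which neither finalist has a bye to the final reduces to this game.

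An \emph{equilibrium} is a pair of non-decreasing bidding functions $(b_A,b_B)$, one for each half, under which every type bids optimally. Anderlini and Kim impose the same monotonicity and symmetry. Bidding functions that differ at finitely many values are identified.

\subsection{Walkovers}

With a finite cap there are two trivial equilibria, in which one half bids $\bar b$ and the other bids zero regardless of value. I call these \emph{walkovers}. They raise no revenue, and they have no counterpart without a cap. Any other equilibrium is called \emph{contested}.

\subsection{Matching Paths}

A \emph{path} is the graph of a continuous, strictly increasing function $y=k(x)$ that runs from a point $(x_0,y_0)\ge(0,0)$ with $x_0y_0=0$ to the point $(\bar v,\bar w)$. It is meant to match a type $x$ of half $A$ with the type $y$ of half $B$ who makes the same bid. At each point $(x,y)$ after the start, put
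\[
P=F(x)^N,\qquad Q=G(y)^M,\qquad X_A(x)=F(x)^{N-1}Q,\qquad X_B(y)=G(y)^{M-1}P,
\]
\[
U_A(x)=\int_{x_0}^xX_A(s)\,ds,\qquad U_B(y)=\int_{y_0}^yX_B(s)\,ds,\qquad u_A=\frac{U_A}{X_A},\qquad u_B=\frac{U_B}{X_B}.
\]
These will be the winning probabilities $X$, the payoffs $U$, and the payoffs conditional on winning $u$. Set $X_A=U_A=0$ on $[0,x_0]$ and $X_B=U_B=0$ on $[0,y_0]$.

Write $\alpha=(N-1)/N$ and $\beta=(M-1)/M$. There is a unique pair $(\rho,b)$ with $\rho>0$ and
\begin{equation}\label{eq:b}
b\;=\;x+\alpha u_A\,\rho\;=\;y+\beta u_B/\rho .
\end{equation}
The root $\rho$ is a smooth function of $(x,y,u_A,u_B)$, strictly decreasing in $u_A$ and strictly increasing in $u_B$. Note that $b>\max\{x,y\}$ and
\begin{equation}\label{eq:product}
(b-x)(b-y)\;=\;\alpha\beta\,u_Au_B .
\end{equation}

\begin{definition}[Candidate Paths]
A path is a \emph{candidate} if it is continuously differentiable after its start and satisfies
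\begin{equation}\label{eq:ode}
\frac{d\ln P}{d\ln Q}\;=\;\rho .
\end{equation}
It \emph{generates} the bidding functions with $b_A=0$ on $[0,x_0]$, $b_B=0$ on $[0,y_0]$, and $b_A(x)=b_B(y)=b$ at each point $(x,y)$ after the start.
\end{definition}

\section{Results}

\subsection{Overbidding and Withdrawal}

The first result describes all equilibria. It does not presuppose that bidding functions are continuous or strictly increasing.

\begin{proposition}[The Form of Equilibrium]\label{p:form}
A pair of bidding functions is a contested equilibrium if and only if it is generated by a candidate path along which $b$ is strictly increasing and $b\le\bar b$.
\end{proposition}

Thus every bidder either overbids or \emph{withdraws} by bidding zero, and withdrawal has positive probability in at most one half.

The usual argument against ties is not enough here. A bidder who raises a tied bid slightly qualifies more often, but he also wins more finals at a price above his value. The proof shows that the resulting trade-off cannot be favorable to a tie in both halves at once.

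\subsection{Existence and Uniqueness}

\begin{proposition}[Existence and Uniqueness]\label{p:unique}
There is exactly one candidate path, and hence at most one contested equilibrium. If the distribution functions $F$ and $G$ are log-concave, then $b$ is strictly increasing along this path. In that case the auction without a cap has exactly one equilibrium.
\end{proposition}

A cap therefore never modifies the contested equilibrium. It either leaves it intact or destroys it. This contrasts with the auction with a bye, where Anderlini and Kim construct an equilibrium in which only the high types pool at the cap.

In Propositions \ref{p:sym} to \ref{p:log}, $F$ and $G$ are log-concave and there is no cap, so ``the equilibrium'' is unambiguous. Its expected revenue is denoted by $R(N,M)$.

\subsection{Equilibrium with Symmetric Bidders}

\begin{proposition}[Equal and Unequal Draws]\label{p:sym}
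Let $F=G$ be log-concave and let there be no cap.

(i) If $N=M$, then
\[
b_A(v)=b_B(v)=v+\frac{N-1}{N}\int_0^v\left(\frac{F(s)}{F(v)}\right)^{2N-1}ds .
\]
The outcome is efficient, and revenue is that of the one-shot second-price auction.

(ii) If $N>M$, then $x_0>0$ and $k(x)\le x$. That is, the low types of the larger half withdraw, and $b_B(v)\ge b_A(v)$ for all $v$. The outcome is inefficient.
\end{proposition}

One might expect the larger half to bid more, since qualifying is harder there. But its highest bid cannot exceed that of the other half. If it did, its top types could raise their bids at no cost, and they would try to outbid each other without limit. Withdrawal restores the balance. It gives the finalist of the smaller half a chance of getting the object for nothing, which makes qualifying in that half more valuable and drives its bids up.

\begin{remark}[Undominated Strategies]\label{r:dom}
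For a bidder with a positive value, a zero bid is weakly dominated by a truthful one. The proof of Proposition \ref{p:sym}(ii) concerns only the candidate path and does not use log-concavity. Walkovers also involve zero bids. Hence if $F=G$ and $N\ne M$ there is \emph{no} equilibrium in undominated strategies, with or without a cap. A reader who rejects dominated strategies should read withdrawal, here and below, as a non-existence result.
\end{remark}

\subsection{Equilibrium with Asymmetric Bidders}

Let $w_{(q:M)}$ be the $q$-th highest value in half $B$. The condition $E(w)>\bar v$ of Anderlini and Kim implies the strength condition used next.

\begin{proposition}[The Strong Half Withdraws]\label{p:asym}
Let $F$ and $G$ be log-concave and let there be no cap. Then
\begin{equation}\label{eq:ceiling}
R(N,M)\;<\;\min\{\bar v,\bar w\}.
\end{equation}
If $E[w_{(1:M)}]>\bar v$, then $y_0>0$, and half $B$ wins with probability less than $\bar v/E[w_{(1:M)}]$. In that case this probability also tends to zero as $N\to\infty$ with $M$ fixed.
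\end{proposition}

\begin{remark}[A Second Strong Bidder Can Lower Revenue]
Let $F$ be uniform on $[0,1]$ and $G$ uniform on $[0,\bar w]$ with $\bar w>2$. With one strong bidder, Anderlini and Kim find the equilibrium bids $2Nv/(N+1)$, so revenue tends to $2-2/\bar w>1$ as $N$ grows. If a second strong bidder is placed in the same half as the first, revenue is below $1$ for every $N$. The two strong bidders together then win with probability less than $3/(2\bar w)$.
\end{remark}

\subsection{Revenue in a Lopsided Draw}

Return to symmetric bidders. With a bye, revenue never exceeds $E(w)$, so it stays bounded away from $\bar v$ however large $N$ is. Without a bye it converges to $\bar v$, but very slowly. Below, $\sim$ means that the ratio of the two sides tends to one.

\begin{proposition}[A Logarithmic Law]\label{p:log}
Let $F=G$ be log-concave, let there be no cap, and fix $M\ge2$. As $N\to\infty$, the expected number of positive bids in half $A$ is $\ln\ln N+O(1)$,
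\begin{equation}\label{eq:lograte}
\bar v-R(N,M)\;\sim\;\frac{2}{(M-1)\,f(\bar v)\,\ln N},
\end{equation}
and
\begin{equation}\label{eq:logwin}
\Pr(\text{half $B$ wins})\;\sim\;\frac{2}{(M-1)\,f(\bar v)\,\ln N}\;E\left[\frac1{\bar v-w_{(2:M)}}\right].
\end{equation}
\end{proposition}

A one-shot second-price auction with $n$ bidders falls short of $\bar v$ by an amount asymptotic to $2/(nf(\bar v))$. In this sense the $N+M$ bidders of the tournament are worth only $(M-1)\ln N$ bidders to the seller. For uniform values, (\ref{eq:logwin}) becomes $2M/((M-1)\ln N)$, whereas efficiency requires $M/(N+M)$.

The proof shows where the revenue is lost. For large $N$, almost every type in the small half bids close to $\bar v$, however low his value. He does so in the hope that the whole of the large half will withdraw and leave him the object for free. This happens with probability of order $1/\ln N$.

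\newpage
\appendix
\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

The \emph{twin} of a statement is obtained by exchanging the two halves. An integral without limits is taken along the path, from its start to the current point.

\begin{lemma}\label{l:pay}
Along a candidate path, $u_A\le x$, $u_B\le y$, $u_A\le1/(N\min f)$, and
\begin{equation}\label{a:pay}
(x-u_A)\,Q=\int b\,dQ,\qquad (y-u_B)\,P=\int b\,dP .
\end{equation}
\end{lemma}

\begin{proof}
The first two bounds hold because $X_A$ and $X_B$ are increasing. The third follows from $U_A\le Q\int_0^xF^{N-1}\le QF(x)^N/(N\min f)$.

Since $u_AQ=U_A/P^\alpha$, equation (\ref{eq:ode}) gives $d(u_AQ)=Q\,dx-\alpha u_A\rho\,dQ$. Hence $d[(x-u_A)Q]=b\,dQ$. Moreover $0\le(x-u_A)Q\le xQ$, which vanishes at the start because $x_0y_0=0$. This proves the first identity, and the second is its twin.
\end{proof}

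\proofof{Proposition \ref{p:form}}
\emph{Sufficiency.} Suppose that everyone else follows the generated strategies. By (\ref{a:pay}), a type $v$ of half $A$ who makes the bid attached to $(x,y)$ earns
\[
P^\alpha\Big(vQ-\int b\,dQ\Big)=U_A(x)+(v-x)X_A(x).
\]
Since $U_A$ is convex this is at most $U_A(v)$, with equality if $v=x$. Bids above the highest value of $b$ are equivalent to that value. A bid at or below $\inf b$ never qualifies if $x_0=0$ and never wins the final if $y_0=0$. It therefore earns zero, which equals $U_A(v)$ for $v\le x_0$. As $b$ is continuous, all bids have been considered. The twin argument covers half $B$.

\medskip
\emph{Necessity.} Fix an equilibrium. For a bid $z$ let $x(z)=\sup\{v:b_A(v)\le z\}$, with $\sup\emptyset=0$. Then $P(z)=F(x(z))^N$ is the distribution function of the highest bid in half $A$. Define $y(z)$ and $Q(z)$ likewise. Put
\[
S_A(z,v)=\int_{[0,z]}(v-\xi)\,dQ(\xi),\qquad \hat u_A(z)=\frac{S_A(z,x(z))}{Q(z)}\quad\text{when }Q(z)>0,
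\]
together with their twins. Left limits are denoted by $z-$.

If neither half has an atom at $z$, then bidding $z$ gives type $v$ the payoff $P(z)^\alpha S_A(z,v)$. For any $z$, this expression is the limit of payoffs from bids just above $z$ if $z<\bar b$. Its left limit is the limit of payoffs from bids just below $z$ if $z>0$.

Type $0$ earns zero. By the envelope theorem, the equilibrium payoff of type $v$ is the integral of the winning probabilities of the types below $v$. In particular it is continuous, and it is positive as soon as an interval of lower types wins with positive probability.

Call an atom of $A$ at $z$ \emph{live} if $Q(z)>0$, and likewise for $B$. Two facts and their twins will be used repeatedly.
\begin{itemize}
\item[(a)] If $A$ has a live atom at $z<\bar b$, then $B$ also has an atom at $z$.
\item[(b)] If $Q(z)>0$ and $B$ has no mass in $(z,z')$, then $A$ has no mass in $(z,z')$.
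\end{itemize}
If (a) failed, a type interior to the pool would have a positive payoff. A slightly higher bid would raise his probability of qualifying by a discrete amount, with a negligible change in $S_A$. If (b) failed, an interval of types would bid in $(z,z')$, and an interior one would have a positive payoff. By outbidding a higher type of that interval, while staying below $z'$, he would qualify strictly more often with no change in $S_A$.

\step{1}{The two halves have no common atom.}

Suppose that both have an atom at $z$. Use superscripts $-$ and $+$ for values at $z-$ and $z$, and let $\Delta P=P^+-P^-$ and $\Delta Q=Q^+-Q^-$. A member of $A$ who bids $z$ qualifies with probability
\[
\pi=\frac{\Delta P}{N\,[F(x^+)-F(x^-)]}.
\]
Thus $1/\pi$ is the average of the strictly convex function $p^{-\alpha}$ over $[P^-,P^+]$. Comparison with the tangents at the two ends gives
\begin{equation}\label{a:tangent}
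\frac{(P^+)^\alpha}{\pi}>1+\frac\alpha2\,\frac{\Delta P}{P^+},\qquad\qquad
\frac{(P^-)^\alpha}{\pi}>1-\frac\alpha2\,\frac{\Delta P}{P^-}\quad\text{if }P^->0 .
\end{equation}
The equilibrium payoff of each $v\in[x^-,x^+]$ is
\begin{equation}\label{a:tie}
\pi\big[S_A(z,v)+\tfrac12(z-v)\Delta Q\big]=\pi\big[S_A(z-,v)-\tfrac12(z-v)\Delta Q\big].
\end{equation}

Consider first the top of the pool, and suppose $z<\bar b$. At $v=x^+$, the payoff (\ref{a:tie}) is positive and at least $(P^+)^\alpha S_A(z,x^+)$. Using positivity if $S_A(z,x^+)\le0$, and (\ref{a:tangent}) otherwise,
\[
(z-x^+)\frac{\Delta Q}{Q^+}>\alpha\,[\hat u_A(z)]_+\frac{\Delta P}{P^+},
\]
where $[\cdot]_+$ is the positive part. Multiplying by the twin shows that every common atom $z<\bar b$ satisfies
\begin{equation}\label{a:top}
z>\max\{x(z),y(z)\},\qquad (z-x(z))(z-y(z))\ge\alpha\beta\,[\hat u_A(z)]_+[\hat u_B(z)]_+ .
\end{equation}
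The first inequality also holds if $z=\bar b$. In particular $z>0$.

Now consider the bottom of the pool. If $x^-=0$, then (\ref{a:tie}) is negative at $v=0$. So $x^->0$, and likewise $y^->0$. At $v=x^-$, the payoff (\ref{a:tie}) is non-negative, which forces $\hat u_A(z-)>0$. It is also at least $(P^-)^\alpha S_A(z-,x^-)$. By (\ref{a:tangent}),
\[
0<(z-x^-)\frac{\Delta Q}{Q^-}<\alpha\,\hat u_A(z-)\frac{\Delta P}{P^-}.
\]
Multiplying by the twin gives
\begin{equation}\label{a:bottom}
(z-x^-)(z-y^-)<\alpha\beta\,\hat u_A(z-)\,\hat u_B(z-).
\end{equation}

It remains to derive the reverse weak inequality from the bids below $z$. Let $\hat z\le z$ be the highest point in the supports of the two bid distributions restricted to $[0,z)$. If $\hat z<z$ is an atom of either half, it is live, hence common by (a). Then (\ref{a:top}) at $\hat z$ contradicts (\ref{a:bottom}).

Otherwise $x(\xi)$, $y(\xi)$, $\hat u_A(\xi)$ and $\hat u_B(\xi)$ converge to their values at $z-$ as $\xi\uparrow\hat z$. If common atoms accumulate at $\hat z$ from below, passing to the limit in (\ref{a:top}) again contradicts (\ref{a:bottom}).

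In the remaining case, by (a), there is $z_1<\hat z$ such that $P$ and $Q$ are positive and continuous on $(z_1,z)$. Take $\xi\in(z_1,\hat z)$. By (b), both halves have mass in $(\xi,z)$. As $v\downarrow x(\xi)$, the bid $b_A(v)$ decreases to some $\xi'\in[\xi,z)$, which is optimal for type $x(\xi)$ by continuity. By (b) neither half has mass in $(\xi,\xi']$, so $\xi$ is optimal for that type too. Comparing $\xi$ with bids just below $z$ gives
\[
(z-x(\xi))\,(Q^--Q(\xi))\;\ge\;\Big[1-\Big(\frac{P(\xi)}{P^-}\Big)^{\alpha}\Big]\,\hat u_A(\xi)\,Q(\xi).
\]
The right side is positive for $\xi$ near $\hat z$. Multiply by the twin, divide by $(P^--P(\xi))(Q^--Q(\xi))$, and let $\xi\uparrow\hat z$. The result contradicts (\ref{a:bottom}).

\step{2}{An equilibrium with an atom at $\bar b$ is a walkover.}

By Step 1 and (a), there is no live atom below $\bar b$. Suppose that $A$ has an atom at $\bar b$, so that $B$ has none. Let $x^-=x(\bar b-)$, and let $e$ be the expected highest bid of $B$.

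If $x^-=0$, each type $v>0$ of $A$ earns $(v-e)/N\ge0$. Hence $e=0$, and the equilibrium is a walkover.

Suppose $x^->0$, and let $z^*=\lim_{v\uparrow x^-}b_A(v)$. Half $B$ has no mass in $(z^*,\bar b)$ by (b). It has no atom at $z^*$, since this is either $\bar b$ or a point at which the atom would be live. So $Q(z^*-)=1$. The types just below $x^-$ therefore win with positive probability, and they are not pooled. It follows that type $x^-$ earns $F(x^-)^{N-1}(x^--e)>0$. By bidding $\bar b$ he would qualify with probability greater than $F(x^-)^{N-1}$ and earn more, a contradiction.

\step{3}{A contested equilibrium traces a path.}

By Steps 1 and 2 it has no live atoms. Let $\underline z=\max\{b_A(0+),b_B(0+)\}$. Above $\underline z$, both $P$ and $Q$ are positive and hence continuous. Also $P(\underline z)Q(\underline z)=0$, since otherwise the half attaining the maximum would have a live atom at $\underline z$. By (b), $x(\cdot)$ and $y(\cdot)$ are constant on the same intervals above $\underline z$.

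Thus $z\mapsto(x(z),y(z))$ traces a path starting at $(x_0,y_0)=(x(\underline z),y(\underline z))$. Types below $x_0$ or $y_0$ never win, and higher types win with probabilities $X_A$ and $X_B$. Equilibrium payoffs are therefore $U_A$ and $U_B$. All bids above $\underline z$ that map to the same point $(x,y)$ are payoff-equivalent, and they include $b_A(x)$ and $b_B(y)$. Hence $\hat u_A=u_A$ and $\hat u_B=u_B$.

\step{4}{The path is a candidate and generates the equilibrium.}

Take two points $(x,y)<(x',y')$ after the start, and use primes for values at the second. Let $\bar\xi$ be the expected highest bid of $B$, conditional on its highest value lying in $(y,y')$. Neither of the types $x$ and $x'$ gains by imitating the other, so
\[
\frac{(\bar\xi-x')\,P^\alpha}{u_A'\,Q'}\;\le\;\frac{P'^{\,\alpha}-P^\alpha}{Q'-Q}\;\le\;\frac{(\bar\xi-x)\,P'^{\,\alpha}}{u_A\,Q}.
\]
As the second point decreases to the first, $\bar\xi$ tends to $b^+=b_B(y+)=b_A(x+)$. So the right derivative $d\ln P/d\ln Q$ exists and equals $(b^+-x)/(\alpha u_A)$. By the twin, the right derivative $d\ln Q/d\ln P$ equals $(b^+-y)/(\beta u_B)$. Both are finite, so they are positive and reciprocal. By uniqueness in (\ref{eq:b}), the first equals $\rho$ and $b^+=b$.

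The same argument applies from the left. Since $\rho$ is continuous, the path is a candidate, and $b_A(x)=b_B(y)=b$ except possibly at its ends. As there are no live atoms, $b$ is strictly increasing.

Finally, suppose $x_0>0$. Every type $y>0$ of half $B$ outbids all types of $A$ below $x_0$ and has a non-negative payoff. So $\int_0^{x_0}b_A\,dF^N\le y$. Letting $y\downarrow0$ gives $b_A=0$ on $[0,x_0)$. The case $y_0>0$ is the twin. \qed

\proofof{Proposition \ref{p:unique}}
Put $\lambda_A=F(x)/(Nf(x))$ and $\lambda_B=G(y)/(Mg(y))$. With $s=x+y$ as parameter and $\bar s=\bar v+\bar w$, equation (\ref{eq:ode}) becomes
\begin{equation}\label{a:system}
\frac{dx}{ds}=\frac{\lambda_A\rho}{\lambda_A\rho+\lambda_B},\qquad \frac{dy}{ds}=1-\frac{dx}{ds},\qquad dU_A=X_A\,dx,\qquad dU_B=X_B\,dy .
\end{equation}

\step{1}{A candidate path exists.}

Extend $f$ and $g$ to positive $C^1$ functions on $[0,\infty)$, and extend $F$ and $G$ by integration. Then (\ref{a:system}) is a $C^1$ system on the region where $x,y,U_A,U_B>0$. For small $\delta>0$, start it with $U_A=U_B=\delta$ from a point of the broken line joining $(\delta,\bar w)$, $(\delta,\delta)$ and $(\bar v,\delta)$.

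All four variables increase and stay bounded, so the solution exists up to $s=\bar s$ and depends continuously on the starting point. Starting from $(\delta,\bar w)$ gives $x(\bar s)<\bar v$, and starting from $(\bar v,\delta)$ gives $x(\bar s)>\bar v$. So some solution ends at $(\bar v,\bar w)$.

These solutions are Lipschitz uniformly in $\delta$. Extend them by constants to the left of their starting times. Along a sequence $\delta\to0$ they converge uniformly to a non-decreasing limit. This limit starts on an axis with $U_A=U_B=0$, ends at $(\bar v,\bar w)$, and satisfies the last two equations of (\ref{a:system}).

Let $s_1<\bar s$ be the last time at which the limit has $xy=0$. Then $U_A=U_B=0$ at $s_1$, while $X_A,X_B>0$ afterwards. Suppose $U_A(s_2)=0$ for some $s_2>s_1$. Then $x$ is constant on $[s_1,s_2]$, and so $U_B>0$ on $(s_1,s_2]$. On a compact subinterval of $(s_1,s_2]$, the approximating solutions have $x$, $y$ and $u_B$ bounded away from zero, and $u_A$ bounded. By (\ref{eq:b}), $\rho$ is bounded away from zero there, and so is $dx/ds$. This contradicts the constancy of the limiting $x$.

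By this argument and its twin, $U_A,U_B>0$ on $(s_1,\bar s]$. The limit therefore solves (\ref{a:system}) on this interval, and it is a candidate path starting at $s_1$.

\step{2}{There is at most one candidate path.}

Take two, labeled 1 and 2. Complete each by the segment of an axis that joins the origin to its start, and parametrize both by $s\in[0,\bar s]$. Let $Z$ be the closed set of parameters at which they meet. It contains $0$ and $\bar s$. Call a component of its complement an \emph{excursion}. Put
\[
D_A(x)=U_A^1(x)-U_A^2(x),\qquad D_B(y)=U_B^1(y)-U_B^2(y).
\]

Over an excursion on which path 1 lies above path 2, $D_A$ strictly increases and $D_B$ strictly decreases. The excursion ends off the axes, because paths that meet on an axis coincide up to that point. At its end path 1 is no steeper than path 2, so $\rho^1\ge\rho^2$. On the other hand, at a meeting point where $D_A\ge0\ge D_B$, not both zero, the monotonicity of $\rho$ in $(u_A,u_B)$ gives $\rho^1<\rho^2$. Therefore
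\begin{equation}\label{a:noexc}
\text{no excursion with path 1 above can begin with } D_A\ge0\ge D_B .
\end{equation}

It follows that $D_AD_B\ge0$ on $Z\setminus\{\bar s\}$. Otherwise, after relabeling, $D_A>0>D_B$ at such a point. Then $\rho^1<\rho^2$, and an excursion forbidden by (\ref{a:noexc}) begins there.

Along either path, $d(PQ)=Nf(x)\,dU_A+Mg(y)\,dU_B$. Integrating by parts and subtracting shows that at every meeting point
\begin{equation}\label{a:conserve}
Nf(x)D_A(x)+Mg(y)D_B(y)=N\int_0^xf'D_A+M\int_0^yg'D_B .
\end{equation}

Let $s_0$ be the largest parameter up to which the paths coincide, and suppose $s_0<\bar s$. By (\ref{a:noexc}), applied with either labeling, no excursion begins at $s_0$. So $Z$ accumulates at $s_0$ from the right.

For $s\in Z\cap(s_0,\bar s)$ let $\mu(s)$ be the maximum of $|D_A|+|D_B|$ over $Z\cap[0,s]$. Since $D_A$ and $D_B$ are monotone over excursions, $\mu(s)$ bounds $|D_A|$ on $[0,x(s)]$ and $|D_B|$ on $[0,y(s)]$. Both functions vanish up to $s_0$, and the two terms on the left of (\ref{a:conserve}) never have opposite signs. Hence $\mu(s)\le C(s-s_0)\mu(s)$ for a constant $C$. So $\mu(s)=0$ for $s\in Z$ close to $s_0$, and there is no excursion before $s$. This contradicts the definition of $s_0$.

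\step{3}{Under log-concavity, $b$ is strictly increasing.}

Let a dot denote the derivative with respect to $t=\ln(PQ)$, and put $\theta=\rho/(1+\rho)=d\ln P/dt$. Then
\[
\dot x=\theta\lambda_A,\qquad \frac{\dot u_A}{u_A}=\frac{\theta\lambda_A}{u_A}-\alpha\theta-(1-\theta),\qquad \frac{\dot x}{b-x}=\frac{(1-\theta)\lambda_A}{\alpha u_A}.
\]
Differentiating the logarithm of (\ref{eq:product}), and using these equations and their twins, gives
\[
\Big(\frac1{b-x}+\frac1{b-y}\Big)\dot b
=(1-\theta+\alpha\theta)\Big(\frac{\lambda_A}{\alpha u_A}-1\Big)
+\big(\theta+\beta(1-\theta)\big)\Big(\frac{\lambda_B}{\beta u_B}-1\Big).
\]
If $F$ is log-concave then $F/f$ is non-decreasing, so
\[
U_A<Q\int_0^xF^{N-1}\le Q\,\frac{F(x)}{f(x)}\,\frac{F(x)^{N-1}}{N-1}.
\]
This says that $\alpha u_A<\lambda_A$. Likewise $\beta u_B<\lambda_B$, and therefore $\dot b>0$. The statements about equilibria now follow from Proposition \ref{p:form}. \qed

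\proofof{Proposition \ref{p:sym}}
If $N=M$, the diagonal is a candidate path with $\rho=1$. This gives the formula in (i), and revenue equivalence gives the rest of (i). Let $N>M$.

\step{1}{$k(x)\le x$.}

Extend $k$ by zero to the left of $x_0$. Put
\[
\gamma=\frac{N(N-1)}{M(M-1)}>1,\qquad \Gamma(v)=\gamma U_A(v)-U_B(v).
\]
If $k(v)=v>0$, then (\ref{eq:b}) gives $\rho^2=\beta U_B/(\alpha U_A)$ and (\ref{eq:ode}) gives $k'=N/(M\rho)$. So $(k')^2=\gamma U_A/U_B$, and $k'(v)-1$ has the sign of $\Gamma(v)$.

Suppose that $(v_1,v_2)$ is a maximal open interval on which $k(v)>v$. Either $v_1=0$, or $k(v_1)=v_1>0$ and $k'(v_1)\ge1$. In both cases $\Gamma(v_1)\ge0$. On the interval, $X_A(v)>F(v)^{N+M-1}\ge X_B(v)$, so $\Gamma(v_2)>0$. Then $k(v_2)=v_2$ and $k'(v_2)>1$, which is incompatible with $k(v)>v$ just below $v_2$.

Hence $y\le x$ along the path, and $y_0=0$. By (\ref{eq:b}),
\begin{equation}\label{a:rho}
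\rho^2\le\frac{\beta u_B}{\alpha u_A}.
\end{equation}

\step{2}{$x_0>0$.}

Define
\begin{equation}\label{a:sigma}
J_A=\int Q\,dP=N\int f(x)\,dU_A,\qquad J_B=\int P\,dQ=M\int f(y)\,dU_B,\qquad \sigma=\frac{J_A}{PQ}.
\end{equation}
Then $J_A+J_B=PQ$ and $dJ_A/dJ_B=\rho$. With $t$ and $\theta$ as in the previous proof, $\dot\sigma=\theta-\sigma$.

Suppose $x_0=0$. By (\ref{a:pay}) and $b>x$, we have $yF(x)^N\ge\int_0^xs\,dF(s)^N$. Since $f$ is bounded above and below, $y\ge cx$ for some $c>0$. Thus $\zeta=\ln(F(x)/F(y))$ is bounded.

Next, $u_B/u_A=(U_B/U_A)\,F(y)/F(x)\le U_B/U_A$. Near the origin, $J_A\sim Nf(0)U_A$ and $J_B\sim Mf(0)U_B$. So (\ref{a:rho}) gives
\[
\Big(\frac{dJ_A}{dJ_B}\Big)^2\le(1+o(1))\,\frac{\beta N}{\alpha M}\,\frac{J_B}{J_A}\qquad\text{as }t\to-\infty .
\]
Take square roots, multiply by $\sqrt{J_A}$ and integrate from the origin. Since $\beta<\alpha$ and $N>M$,
\[
\limsup_{t\to-\infty}\frac{J_A}{J_B}\le\Big(\frac{\beta N}{\alpha M}\Big)^{1/3}<\frac NM .
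\]
Equivalently, $\limsup\sigma<\theta^*=N/(N+M)$.

Put $\kappa=1/N+1/M$. Then $\dot\zeta=\theta/N-(1-\theta)/M=\kappa(\theta-\theta^*)$. So the bounded function $\zeta-\kappa\sigma$ has derivative $\kappa(\sigma-\theta^*)$, which is negative and bounded away from zero on a half-line. This is impossible, and so $x_0>0$.

Finally, with positive probability all values are below $x_0$ and the highest belongs to half $A$. Half $B$ then wins, so the outcome is inefficient. \qed

\proofof{Proposition \ref{p:asym}}
The price never exceeds the highest bid of half $B$. By (\ref{a:pay}) at the end of the path, the expectation of that bid is $\bar v-U_A(\bar v)<\bar v$. Together with its twin, this proves (\ref{eq:ceiling}).

Write $W=w_{(1:M)}$ and suppose $E[W]>\bar v$. Types above $y_0$ overbid, so
\[
\bar v>E\big[W\,\mathbf 1\{W>y_0\}\big]\ge E[W]\,\Pr(W>y_0).
\]
Hence $\Pr(W>y_0)<\bar v/E[W]<1$. It follows that $y_0>0$ and $x_0=0$. Half $B$ can win only if $W>y_0$, which gives the bound.

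For the limit, fix $\delta\in(0,1)$ and let $(x,y)$ be the point of the path at which $P=\delta$. Then $x\to\bar v$ as $N\to\infty$. Applying (\ref{a:pay}) at this point and at the end of the path,
\[
\int_y^{\bar w}\big(b_B(s)-x\big)\,dG(s)^M=\bar v-x-U_A(\bar v)+u_AQ\le\bar v-x+\frac1{N\min f}\longrightarrow0 .
\]
The integrand is at least $[s-\bar v]_+$, and $\bar w>\bar v$. So $y\to\bar w$. Half $B$ wins only if all values in $A$ are below $x$ or $W>y$. The probability of this event is at most $\delta+o(1)$, and $\delta$ is arbitrary. \qed

\proofof{Proposition \ref{p:log}}
Take $N$ large. The letters $c$ and $C$ denote positive constants that depend only on $F$ and $M$. By Proposition \ref{p:sym}, $y_0=0$ and $y\le x$ along the path. Let $P_0=F(x_0)^N$ be the probability that all of half $A$ withdraws.

By (\ref{a:sigma}), $J_A\le N(\max f)\,U_A$, that is, $u_A\ge c\,\sigma F(x)/N$. Also $u_B\le y\le x\le CF(x)$. So (\ref{a:rho}) gives
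\begin{equation}\label{a:rhobound}
\rho^2\;\le\;\frac{CNu_B}{\sigma F(x)}\;\le\;\frac{CN}{\sigma}.
\end{equation}

\step{1}{There is a constant $K$ such that $|b-\bar v|\le\varepsilon$ along the path, where $\varepsilon=K/\sqrt N$.}

By (\ref{eq:product}) and Lemma \ref{l:pay}, $(b-x)^2\le(b-x)(b-y)\le C/N$. This gives the upper bound on $b$. Since $b>x_0$, the lower bound will follow from $\bar v-x_0\le C/\sqrt N$.

Use $\tau=\ln Q$ as parameter, so that $d\ln P/d\tau=\rho$ and $d\sigma/d\tau=(1-\sigma)\rho-\sigma$. Where $\sigma<1/2$, this implies $\rho\le2\,d\sigma/d\tau+1$. Where $\sigma\ge1/2$, (\ref{a:rhobound}) implies $\rho\le C\sqrt N$. So almost everywhere
\[
\rho\;\le\;2\,\frac{d}{d\tau}\min\{\sigma,1/2\}+C\sqrt N .
\]
Let $P_1$ be the value of $P$ at $y_1=\bar v/4$. Integrating from $y_1$ to the end of the path gives $\ln(1/P_1)\le C\sqrt N$.

Now apply (\ref{a:pay}) at $y_1$. Since $b>x$,
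\[
\frac{\bar v}4P_1\;\ge\;\int b\,dP\;\ge\;\frac{\bar v}2\Big(P_1-\max\{P_0,\,F(\bar v/2)^N\}\Big).
\]
The maximum is therefore at least $P_1/2$. As $F(\bar v/2)^N$ is exponentially small in $N$, for large $N$ we get
\begin{equation}\label{a:P1}
P_0\ge P_1/2 .
\end{equation}
Hence $-N\ln F(x_0)\le C\sqrt N$, and so $\bar v-x_0\le C/\sqrt N$.

\step{2}{$\bar vP_0L\to1$, where $L=\frac12(M-1)f(\bar v)\ln N$.}

Put $\Lambda=(b-y+u_B)P$. Since $X_B=Q^\beta P$ and $\rho/\beta=u_B/(b-y)$, equation (\ref{eq:ode}) gives
\begin{equation}\label{a:dX}
dX_B=\frac{\Lambda}{b-y}\,dF(y)^{M-1}.
\end{equation}
By (\ref{a:pay}), $\Lambda=bP-\int b\,dP$. As $b$ is increasing and within $\varepsilon$ of $\bar v$,
\begin{equation}\label{a:Lambda}
(\bar v-\varepsilon)P_0\;\le\;\Lambda\;\le\;\bar vP_0+2\varepsilon P .
\end{equation}

Let $y_2=\bar v-2\varepsilon$ and
\[
L_\pm=\int_0^{y_2}\frac{dF(s)^{M-1}}{\bar v\pm\varepsilon-s}.
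\]
Since $f$ is continuous, $L_\pm\sim(M-1)f(\bar v)\ln(1/\varepsilon)\sim L$. Integrating (\ref{a:dX}) from $X_B(0)=0$ yields
\begin{equation}\label{a:sandwich}
(\bar v-\varepsilon)P_0L_+\;\le\;X_B(y_2)\;\le\;(\bar vP_0+2\varepsilon)L_- .
\end{equation}
As $\varepsilon L\to0$, it is enough to show that $X_B(y_2)\to1$.

Consider the part of the path with $y\ge y_2$. There $P\ge X_B(y_2)\ge cP_0\ln N$, by (\ref{a:sandwich}). It follows from (\ref{a:Lambda}) and (\ref{a:P1}) that
\[
u_B\le\frac\Lambda P\le\frac C{\ln N},\qquad\qquad \sigma\ge F(y_1)^M\,\frac{P-P_1}{P}\ge c .
\]
Also $F(x)\ge1/2$. So (\ref{a:rhobound}) gives $\rho\le C\sqrt{N/\ln N}$.

On this part of the path $\ln Q$ varies by at most $C\varepsilon$. Hence $\ln P$ varies by at most $C/\sqrt{\ln N}$. Both $P$ and $Q$ end at $1$, and so $X_B(y_2)\to1$.

\step{3}{The three claims.}

The expected number of positive bids in half $A$ is $N(1-P_0^{1/N})$. By Step 2 this equals $\ln(1/P_0)+o(1)=\ln\ln N+O(1)$.

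The price is zero with probability $P_0$, and otherwise it is within $\varepsilon$ of $\bar v$. So $\bar v-R(N,M)=\bar vP_0+O(\varepsilon)\sim1/L$, which is (\ref{eq:lograte}).

Half $B$ wins with probability $M\int_0^{\bar v}X_B\,dF=M\int_0^{\bar v}(1-F)\,dX_B$. The range $y\ge y_2$ contributes $O(\varepsilon)$ to the last integral. On $[0,y_2]$ use (\ref{a:dX}). By (\ref{a:Lambda}) and Step 2, $L\Lambda\to1$ uniformly. The ratio $(1-F(y))/(b-y)$ is at most $2\max f$ there, and it converges pointwise to $(1-F(y))/(\bar v-y)$. By dominated convergence,
\[
L\cdot\Pr(\text{half $B$ wins})\;\longrightarrow\;\int_0^{\bar v}\frac{M(1-F(y))}{\bar v-y}\,dF(y)^{M-1}=E\left[\frac1{\bar v-w_{(2:M)}}\right],
\]
which is (\ref{eq:logwin}). \qed

\end{document}
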